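# Loops versus recursion in a simple differential programming language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cruttwell, Gallagher and Pronk divide Abadi and Plotkin's differential programming language into a language SDPL with while-loops and a language SDPL⁺ with general recursion. We ask when the two define the same partial smooth maps. Suppose the primitives are the field operations, order comparison, and finitely many elementary functions of one variable, each analytic on an interval. We prove that the two languages agree if and only if all these functions are algebraic. If one is transcendental, then some recursive program cannot be replaced by loops, even with the help of finitely many further elementary primitives, further predicates, and nested derivatives. The results concern exact computation in the standard smooth model.

## 1 Introduction

Differential programming treats the derivative as a program construct, alongside conditionals and function calls. Abadi and Plotkin [1] gave a first-order language of this kind, with matching operational and denotational semantics. Cruttwell, Gallagher and Pronk [5] interpreted it in reverse differential restriction categories. In doing so they separated a language SDPL, which has while-loops, from the full language SDPL⁺, which has recursive definitions. The distinction matters because their source transformations apply to loops but not to general recursion.

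Every loop is a recursion, and we ask about the converse. Over the integers, a loop can store a call stack in one number. In SDPL, values are tuples of reals of fixed length and all maps are smooth, so no such coding is available. On the other hand, all the entries of the stack are functions of the same few inputs, so dimension alone is no obstacle. The answer must depend on the identities that the primitives satisfy.

We settle the question for *elementary signatures*. These consist of the field operations, finitely many predicates including $<$, and finitely many unary primitives that are analytic on an open interval and elementary in Liouville's sense. Examples of such primitives are $\sqrt x$, $\exp$, $\log$, $\sin$, $\arctan$, $\tanh$, $x^x$ and $\log(1+e^x)$.

**Theorem 1.1.** *Let $\Sigma$ be an elementary signature, interpreted in partial smooth maps.*

1. *If every primitive of $\Sigma$ is algebraic, then every SDPL⁺ term has the same denotation, with the same domain, as some SDPL term over $\Sigma$.*
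2. *If some primitive of $\Sigma$ is transcendental, then there is a derivative-free SDPL⁺ term whose denotation is not extended by that of any SDPL term over any elementary signature.*

Section 3 proves the first part by projecting the whole history of a computation into a space of fixed dimension.

The second part is a lower bound on the number of registers in straight-line programs of unrestricted length. In Section 4 we use Ax's theorem to perturb the exponentials and logarithms in a program while preserving all algebraic relations between its values. In Section 5 we continue the perturbed program towards a pole of an expression that it must compute. This shows that a stretch of the program which evaluates a tall tree contains a shorter stretch which nearly evaluates a subtree and carries one more independent quantity in its registers. With a fixed number of registers this cannot go on indefinitely.

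Paterson and Hewitt [10] separated recursion from iteration for *uninterpreted* primitives by pebbling binary trees, and we take the use of trees from them. Longley [9] gives a separation at higher types. For interpreted first-order structures, the question is known to turn on whether terms can be evaluated with boundedly many registers; see Tucker [14], Friedman and Mansfield [7], and Tucker and Zucker [15]. Normal forms make this possible in rings and fields (see also [4]), and Vardi, Yehudai and Shamir [16] represent ReLU networks exactly by narrow ones.

Identities between primitives can defeat pebbling arguments, as the three-register programs of Ben-Or and Cleve [3] show. Vinciguerra [17] bounds the number of input accesses in polynomial programs of that kind. Fefferman [6] used complex singularities to recover a $\tanh$ network from its output. We know of no earlier register lower bound that holds against programs using arbitrary algebraic functions, exponentials and logarithms together.

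## 2 Background: languages and function classes

### 2.1 The two languages

We follow [5, Section 4]. Types are generated from $\mathsf{real}$ and $1$ by products. Terms of SDPL are built from variables, real constants, addition, primitives, tuples, `let`, `if`, `while`, and the reverse derivative $v.\mathsf{rd}(x.m)(a)$. As in the source transformations of [5], loops may be composed with other terms using `let`. SDPL⁺ adds `letrec`, and a function may call itself underneath $\mathsf{rd}$. We consider terms without free function variables.

We work in the category $\mathsf{Smooth}_P$ of smooth maps defined on open subsets of the spaces $\mathbb R^d$. A predicate denotes a pair of disjoint open sets, so $x<y$ is undefined when $x=y$. A loop denotes a join of disjoint maps, each of which is an iterate of its body restricted to an open set.

We use the adequacy theorem of [1, Section 6]: *a term evaluates to a value in a given environment if and only if its denotation there is defined and equals that value.*

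### 2.2 Elementary functions

A *disc* will be an open disc in $\mathbb C$ centred on the real axis, with coordinate $x$. We pass to smaller discs freely.

**Definition 2.1.** A **computation of width $k$** is a sequence $r_0=0,r_1,\dots,r_N$ of $k$-tuples of holomorphic functions on a disc. Step $\tau$ obtains $r_\tau$ by replacing one entry of $r_{\tau-1}$ with one of the following:

- a function algebraic over the field $\mathbb C(x,r_{\tau-1})$;
- the exponential of an entry of $r_{\tau-1}$;
- a logarithm of an entry of $r_{\tau-1}$.

Steps of the last two kinds are called **transcendental**. The entries of the tuples are the **values** of the computation, and it **computes** each of them.

An analytic function on an open real interval is **elementary** if it is computed on some disc centred in that interval. A computation continues analytically along every path that avoids a certain countable set [8]. So an elementary function is computed, in one fixed width, on discs centred in any given subinterval. Derivatives of elementary functions are elementary.

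**Theorem 2.2** (Ax [2]). *If $a_1,\dots,a_n$, with $n\ge1$, are holomorphic on a disc and $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(a_1,e^{a_1},\dots,a_n,e^{a_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

The lower bound uses only the following property of loops.

**Lemma 2.3.** *Let $m$ be a real-valued SDPL term over an elementary signature, with real variables $e,x$. There is a $k$ such that, whenever $[\![m]\!](e,-)$ is defined on an interval, it is computed in width $k$ on some disc centred in that interval.*

*Proof.* We first show by induction that every term has the following property. Near each point of its domain it is given by a real straight-line program in constants, $+$, $\times$, reciprocals and derivatives of primitives. Moreover, the number of registers and the order of the derivatives are bounded independently of the point.

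Tuples, operations and `let` preserve this property. A conditional is locally one of its branches. A loop is locally a fixed iterate of its body, and the iterations reuse the same registers. For $\mathsf{rd}$, give each register a companion holding its directional derivative. Run the resulting program once for each coordinate direction, and take the required inner products.

Now fix $e$ and expand each call of a primitive, or of one of its derivatives. If the argument is constant in $x$, so is the result. Otherwise, shrink the interval and substitute the argument into a computation of the function being called. Only finitely many functions are called, so a bounded number of extra registers suffices. ∎

## 3 Loops for algebraic primitives

SDPL can simulate any algorithm on integers, using real variables as counters and comparing them with $1/2$. The difficulty is to manage the other real values.

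Fix inputs $x_1,\dots,x_d$ and finitely many real constants, including $0$ and $\pm1$. An *expression* is built from these using the arithmetic operations of the signature and derivatives of any order of its primitives. An *evaluator* takes the integer code of an expression together with the inputs. It returns the value of the expression, and diverges if some subexpression is undefined. The next lemma adapts a standard principle [7, 15] to the presence of $\mathsf{rd}$.

**Lemma 3.1.** *If SDPL has an evaluator for every choice of inputs and constants, then SDPL and SDPL⁺ define the same maps.*

*Proof.* Treat loops as tail recursions, and run the operational semantics of [1] with each real value represented by an expression for it. That semantics touches real values only when it applies addition, a predicate, a primitive, or an iterated reverse derivative of a primitive. Each such reverse derivative is given by a computable tuple of expressions.

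At each of these applications we call the evaluator, to check definedness or to obtain the arguments of the predicate. We call it again on the final result. Everything else, including symbolic differentiation, is an algorithm on integer codes. By adequacy, the resulting SDPL term has the required denotation. ∎

Let $\mathbb K\subseteq\mathbb R$ be a finitely generated field. We need the classical general projection argument (see [13]).

**Lemma 3.2.** *A finitely generated $\mathbb K[x_1,\dots,x_d]$-algebra $A$ with $\Omega_{A/\mathbb K[x_1,\dots,x_d]}=0$ is generated over $\mathbb K$ by $2d+1$ elements.*

*Proof.* Embed $X=\operatorname{Spec}A$ in $\mathbb A^N$. The $dx_i$ generate $\Omega_{A/\mathbb K}$, so $X$ and all its geometric tangent spaces have dimension at most $d$. The directions of its secants, tangent vectors and points at infinity lie in a closed subset of $\mathbb P^{N-1}$ of dimension at most $2d$.

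If $N>2d+1$, project along a $\mathbb K$-rational direction outside this subset. The projection is finite on $X$, and injective on geometric points and tangent vectors. It is therefore a closed immersion, and we may repeat. ∎

**Lemma 3.3.** *If $\varphi$ is analytic on an interval and algebraic over $\mathbb K(z)$, then $B_\varphi=\mathbb K[z,\varphi,\varphi',\dots]$ is finitely generated and $\Omega_{B_\varphi/\mathbb K[z]}=0$.*

*Proof.* Let $P(z,Y)$ be the minimal polynomial of $\varphi$, with denominators cleared. Then $B_\varphi\subseteq\mathbb K[z,\varphi,1/P_Y(z,\varphi)]$, so only finitely many places of $\mathbb K(z,\varphi)$ are poles of elements of $B_\varphi$. For large $j$, all of them are poles of elements of $\mathbb K[z,\varphi,\dots,\varphi^{(j)}]$. Thus $B_\varphi$ lies in the normalization of that ring, which is a finite module over it. This gives finite generation.

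The annihilator of $\Omega_{B_\varphi/\mathbb K[z]}$ is nonzero, because the extension of fraction fields is algebraic. It is stable under $d/dz$, which acts on this module by the Lie derivative. Being a nonzero ideal, it contains a nonzero polynomial in $z$. Differentiating repeatedly shows that it contains $1$. ∎

*Proof of Theorem 1.1(1).* We build an evaluator. Let $\mathbb K$ contain the chosen constants and the coefficients of the equations of the primitives. As an abstract field $\mathbb K$ is computable, and its elements are quotients of integer polynomials in finitely many fixed reals. Hence a loop can evaluate any coded polynomial over $\mathbb K$ in a fixed number of variables, one monomial at a time. For the reciprocal, put $B_\varphi=\mathbb K[z,z^{-1}]$.

Process the subexpressions in order, starting from $A_0=\mathbb K[x_1,\dots,x_d]$. Sums and products are represented within the current algebra $A_i$. When $\varphi$ or one of its derivatives is applied to $f\in A_i$, put
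$$A_{i+1}=A_i\otimes_{\mathbb K[z]}B_\varphi,\qquad z\mapsto f.$$
By Lemmas 3.2 and 3.3, every $A_i$ has $2d+1$ generators. Ideal membership is decidable, so a search finds such generators together with polynomials expressing the old generators in terms of them.

Evaluation at the input is a homomorphism $A_i\to\mathbb R$, and we store only its values on the $2d+1$ generators. To pass to $A_{i+1}$, first evaluate $f$. Then evaluate the fixed finite list of generators of $B_\varphi$ at that number, using $\mathsf{rd}$ for the derivatives. This diverges exactly when $\varphi$ is undefined there. Finally evaluate the new generators.

The number of real registers is independent of the expression, so Lemma 3.1 applies. ∎

The resulting term uses $\mathsf{rd}$ only to form a fixed number of derivatives of the primitives. This is so even when the original term differentiates its own recursive calls.

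## 4 Deformations of computations

A transcendental step $\tau$ involves two values $a_\tau,b_\tau$ with $b_\tau=e^{a_\tau}$. One is its argument and the other its result. Let $\gamma_\tau$ be the class of $a_\tau$ modulo constants, and put $\gamma_\tau=0$ for an algebraic step. Let $\Gamma$ be the $\mathbb Q$-span of these classes, and let
$$V=\operatorname{Hom}_{\mathbb Q}(\Gamma,\mathbb C).$$
The following consequence of Ax's theorem is a geometric form of the structure theorem for elementary functions [11].

**Lemma 4.1.** *For $x_1$ outside a discrete set, every value $f$ extends to a holomorphic germ $f(x;\theta)$ at $(x_1,0)\in\mathbb C\times V$, with $f(x;0)=f(x)$, so that:*

1. *every polynomial relation over $\mathbb C[x]$ between the values continues to hold;*
2. *$b_\tau=\exp(a_\tau+\theta(\gamma_\tau))$ for every transcendental step.*

*Proof.* Select the steps whose class is independent of all earlier classes, and let $\zeta_1,\dots,\zeta_s$ be their results. For any other transcendental step, there is a linear relation giving $a_\tau$ in terms of earlier values, and a multiplicative relation giving a power of $b_\tau$. So every value is algebraic over $x$ and the $\zeta_j$ produced so far. By Theorem 2.2, the functions $x,\zeta_1,\dots,\zeta_s$ are algebraically independent.

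For $x_1$ outside a discrete set, the implicit function theorem writes each value as an algebraic germ in independent variables $(x,\zeta)$, restricted to the curve $\zeta=\zeta(x)$. This curve is Zariski dense. An algebraic germ vanishing on it is therefore zero, since otherwise the constant term of its minimal polynomial would vanish on the curve. This proves (1).

Put $\theta_\tau=\log(b_\tau e^{-a_\tau})$, taking the branch that vanishes on the curve. An integer relation $\sum n_\tau\gamma_\tau=0$ gives relations $\sum n_\tau a_\tau=c$ and $\prod b_\tau^{n_\tau}=e^c$. Both persist by (1), so $\sum n_\tau\theta_\tau=0$. The $\theta_\tau$ therefore define a map $\theta$ into $V$.

On the selected steps, the Jacobian of $\theta$ with respect to $\zeta$ is triangular, with diagonal entries $1/\zeta_j$ or $-1$. Thus $(x,\theta)$ are local coordinates, which proves (2). ∎

The deformed values can be found by running the steps. For an algebraic step, take the minimal polynomial of its result, with coefficients written as polynomials in $x$ and the registers. Let $g_\tau$ be the product of its leading coefficient and its discriminant. For a logarithm let $g_\tau$ be the argument, and for an exponential let $g_\tau=1$. Choose $x_1$ so that no $g_\tau$ vanishes there. With $x=x_1$ fixed, we have
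$$r_\tau(\theta)=\Phi_\tau\big(r_{\tau-1}(\theta),\theta(\gamma_\tau)\big).\tag{4.1}$$
Here $\Phi_\tau$ takes a simple root, or forms $\exp(a+\theta(\gamma_\tau))$ or $\log b-\theta(\gamma_\tau)$. It continues analytically along every path in $\{g_\tau\ne0\}\times\mathbb C$.

By Lemma 4.1(1), the assignment $\gamma_\tau\mapsto a_\tau(\theta)$ extends to a linear map $\gamma\mapsto a(\gamma)$ from $\Gamma$ to germs on $V$ modulo constants. We write $\partial_e$ for differentiation in a constant direction $e\in V$.

Next we put a transcendental primitive into a convenient form. The proof of (2) below uses Liouville's method of varying a parameter in a shortest representation [12].

**Lemma 4.2.** *Let $\varphi$ be elementary and transcendental. There are a real rational function $\chi$ and a computation of $\psi=\varphi\circ\chi$ on a disc $D$, with $n\ge1$ transcendental steps $(a_j,b_j)$, such that:*

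1. *$a_1,\dots,a_n$ are $\mathbb Q$-linearly independent modulo constants;*
2. *the deformation $\psi(x;\theta)$ is defined for $x\in D$ and small $\theta\in\mathbb C^n$, and $\partial_e\psi\not\equiv0$ for every nonzero $e\in\mathbb Q^n$;*
3. *$da_1$ is an algebraic differential, and it continues along some path to a meromorphic germ with a pole at a point $c\in\mathbb C$.*

*Proof.* Among all computations of $\varphi$, of any width and on any disc centred in its interval, choose one with the fewest transcendental steps. Their number $n$ is positive. Property (1) holds because a dependent step could be replaced by an algebraic one.

Suppose that $\partial_e\varphi\equiv0$ with $0\ne e\in\mathbb Q^n$. Scale $e$ so that its first nonzero entry is $e_j=1$. Substitute $\theta=t(x)e$ in all the values, where $t(x)=\pm(a_j(x)-a_j(x_1))$. Take the minus sign if step $j$ is an exponential, and the plus sign if it is a logarithm.

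This substitution changes neither $\varphi$ nor the values before step $j$, and it makes the result of step $j$ constant. Algebraic steps remain algebraic. Each later transcendental step becomes
$$\exp(a+e_it)\qquad\text{or}\qquad\log b-e_it.$$
If step $j$ was an exponential, then $t$ is available from earlier values. If it was a logarithm, then $e^t$ is available, and $e^{e_it}$ is algebraic over it. In either case each displayed value needs only one transcendental step. We have computed $\varphi$ with $n-1$ such steps, a contradiction. So (2) holds for $\varphi$.

One of $a_1,b_1$ is a nonconstant algebraic function. Hence $da_1=db_1/b_1$ has a pole at some point of its compact Riemann surface. Let that point lie over $c_0\in\mathbb P^1$, with ramification index $\nu$. Put $\chi(x)=c_0\pm x^\nu$ if $c_0$ is real, and $\chi(x)=\pm x^{-\nu}$ if $c_0=\infty$. Otherwise define $\chi$ by
$$\frac{\chi-c_0}{\chi-\overline{c_0}}=\Big(\frac{x-i}{x+i}\Big)^{\nu}.$$
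Choose the sign so that some real value of $\chi$ lies in the disc of the deformation.

In each case $\chi$ is real, and $c_0$ has a single preimage $c$, which is finite and has multiplicity $\nu$. A generic path to the pole lifts through $\chi$ to a path ending at $c$. Near $c$, the map $\chi$ lifts to a local isomorphism with the Riemann surface. This gives (3) for $\varphi\circ\chi$, and substitution of $\chi$ preserves (1) and (2). ∎

## 5 Trees of unbounded width

Fix $\psi,D,n,c$ as in Lemma 4.2.

### 5.1 The trees

Consider the complete binary tree of height $H$, whose leaves have height $0$. The children of $v$ are $v0$ and $v1$. We write $w\le v$ if $w$ is $v$ or a descendant of $v$. Put
$$Q(y,z)=yz+z^2+z^3,\qquad s_v=p_v(x)+Q(y_{v0},y_{v1}),\qquad y_v=\psi(s_v),$$
where $p_v\in\mathbb Q[x]$ and the term $Q$ is omitted at the leaves.

**Lemma 5.1.** *The $p_v$ and a real interval $\Delta$ can be chosen so that every $s_v$ maps $\Delta$ into $D$, and all the functions $a_j\circ s_v$ are $\mathbb Q$-linearly independent modulo constants.*

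*Proof.* Treat children before parents. At $v$, first take $p_v$ constant and shrink $\Delta$ so that $s_v$ maps its closure into $D$.

Let $g_1,\dots,g_d$ be a basis of the complex span of $1$ and the functions $a_j\circ s_w$ already chosen. Let $f_1,\dots,f_r$ be a basis, modulo constants, of the complex span of the $a_j$. Choose distinct points $\xi_1,\dots,\xi_{d+r}\in\Delta$ with $\det(g_j(\xi_i))_{i,j\le d}\ne0$.

Consider the determinant whose $i$th row is
$$\big(g_1(\xi_i),\dots,g_d(\xi_i),f_1(\eta_i),\dots,f_r(\eta_i)\big).$$
It is a nonzero analytic function of the $\eta_i$. Indeed, differentiating once in each of the last $r$ variables gives a nonzero multiple of $\det(f_j'(\eta_{d+i}))$. By interpolation, a small rational perturbation of the polynomial $p_v$ makes the determinant nonzero at $\eta_i=s_v(\xi_i)$. This gives the required independence. ∎

**Theorem 5.2.** *For every $k\ge1$ there is an $H$ such that $y_{\mathrm{root}}$, chosen as in Lemma 5.1, has no computation of width $k$ on any disc centred in $\Delta$.*

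Suppose that $r_0,\dots,r_N$ is such a computation. Apply Lemma 4.1 to the wider computation which first evaluates the tree and then runs the given one. Choose $x_1$ so that, in addition, each function $\psi(s_v(x_1);-)$ is nonconstant. From now on $x=x_1$ is fixed, all values are functions of $\theta\in V$, and step numbers refer to the given computation.

Let $N_v\subseteq\Gamma$ be the span of the classes of the $a_j\circ s_v$. For an interval of steps $I=(\rho,\sigma]$, possibly empty, and for $l\ge1$, put
$$S_v=\bigoplus_{w\le v}N_w,\qquad \Theta_l=\bigoplus_{\operatorname{ht}w<l}N_w,\qquad \Lambda(I,l)=\Theta_l+\sum_{\tau\in I}\mathbb Q\gamma_\tau .$$
Write $[S:\Lambda]=\dim\,(S+\Lambda)/\Lambda$, and put $\kappa=kn$. The function $y_v=\psi(s_v;\theta|_{N_v})$ is nonconstant, and all values at $v$ depend only on $\theta|_{S_v}$.

We regard elements of $\Gamma\otimes\mathbb C$ as constant $1$-forms on $V$. Let $M_v\subseteq N_v\otimes\mathbb C$ be the copy at $v$ of the span of all the covectors $d_\theta\psi(x;\theta)$. By Lemma 4.2(2), a rational functional that annihilates $M_v$ annihilates $N_v$. Hence, for every rational subspace $\Lambda\subseteq\Gamma$,
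$$M_v\subseteq\Lambda\otimes\mathbb C\quad\Longrightarrow\quad N_v\subseteq\Lambda.\tag{5.1}$$

The polynomial $Q$ was chosen for the following property.

**Lemma 5.3.** *Let $e\in V$ and let $v$ be an internal node. If $d(\partial_ey_v)\wedge dy_v=0$, then $\partial_ey_{v0}=\partial_ey_{v1}=0$. Consequently, if $\partial_ey_v=0$, then $e$ annihilates $M_w$ for every internal node $w\le v$.*

*Proof.* Work near a generic point, where $\partial_ey_v$ is a function of $y_v$. Apply the chain rule to $y_v=\psi(s_v;\theta|_{N_v})$ and then fix $\theta|_{N_v}$. This shows that $\partial_es_v$ is a function of $s_v$. Writing $y=y_{v0}$ and $z=y_{v1}$, we get
$$Q_y\,\partial_ey+Q_z\,\partial_ez=f(Q)$$
for some holomorphic $f$.

The two subtrees depend on disjoint sets of coordinates. Fixing each set in turn shows that $\partial_ey=f_0(y)$ and $\partial_ez=f_1(z)$. Thus
$$zf_0(y)+(y+2z+3z^2)f_1(z)=f(Q).$$
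Two differentiations in $y$ give $f_0''(y)=zf''(Q)$. Differentiating this in $z$ gives
$$f''(Q)+(Q+z^2+2z^3)f'''(Q)=0.$$
Since $Q$ and $z$ are independent, $f''=0$, and hence $f_0''=0$.

Write $f(Q)=\lambda Q+\mu$ and $f_0(y)=\alpha y+\beta$. The coefficient of $y$ gives $f_1(z)=(\lambda-\alpha)z$. The remaining terms give
$$\beta z+(\lambda-\alpha)(2z^2+3z^3)=\lambda(z^2+z^3)+\mu.$$
So $\alpha=\beta=\lambda=\mu=0$, which proves the first claim.

If $\partial_ey_v=0$, induction gives $\partial_ey_w=\partial_es_w=0$ for every internal $w\le v$. Thus $e$ annihilates $d_\theta\psi$ at the points $(s_w,\theta|_{N_w})$. These points fill an open set, so $e$ annihilates $M_w$. ∎

By (4.1), $\partial_ey_{\mathrm{root}}=0$ whenever $e$ annihilates $\gamma_1,\dots,\gamma_N$. Lemma 5.3 and (5.1) therefore give
$$S_{\mathrm{root}}\subseteq\Lambda((0,N],1).\tag{5.2}$$

### 5.2 Continuation to the poles

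Let $u_0,\dots,u_k$ be distinct nodes of height $h+2$, where $h\ge1$. Put $w_i=u_i00$ and $t_i=s_{u_i}-c$. Let $\delta_i\in N_{u_i}$ be the class of $a_1\circ s_{u_i}$.

**Lemma 5.4.** *There are a connected complex manifold $T$ with a base point, a local biholomorphism $\theta:T\to V$ sending that point to $0$, and a nonempty connected locally closed submanifold $Z\subseteq T$, with the following properties.*

1. *All values at nodes of height at most $h+1$ continue holomorphically to $T$, and the forms $da(\delta_i)$ continue meromorphically.*
2. *$Z$ is open in $\{t_0=\dots=t_k=0\}$, and the $dt_i$ are independent along it. For some $\nu\ge1$, each $t_i^\nu\,da(\delta_i)$ is holomorphic near $Z$ and is a nonzero multiple of $dt_i$ at each point of $Z$.*
3. *If $\Lambda\supseteq\Theta_1$ is a rational subspace with $[S_{w_i}:\Lambda]>\kappa$ for all $i$, then $dt_0,\dots,dt_k$ are independent modulo $\Lambda\otimes\mathbb C$ on a dense open subset of $Z$.*

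*Proof.* Let $T$ be the space of all simultaneous continuations of the germs listed in (1). We must find a suitable point of it. The subtrees use disjoint coordinates, so we can treat one $u=u_i$ at a time. Put $y=y_{u0}$, $z=y_{u1}$ and $c'=c-p_u(x_1)$.

The values in the subtree at $u0$ are algebraic in that subtree's coordinates $\zeta$ from Lemma 4.1. They are therefore regular functions on a smooth irreducible variety. After removing a proper closed subset, the branches of $\theta|_{S_{u0}}$ are local coordinates everywhere on it. Choose an irreducible algebraic curve in this variety which passes near the base point and on which $y$ is nonconstant. Outside a finite set $F\subset\mathbb C$, the function $y$ makes this curve a covering space. We can thus continue the subtree so that $y$ follows any path in $\mathbb C\setminus F$ from a point near its initial value.

Move the other subtree slightly, so that $z\ne0$ and $dz\ne0$, and so that
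$$y^*=(c'-z^2-z^3)/z\notin F,\qquad Q_z(y^*,z)=(c'+z^2+2z^3)/z\ne0.$$
With $z$ fixed, $s_u$ is a nonconstant affine function of $y$. We can therefore steer $s_u$ along a small perturbation of the path in Lemma 4.2(3), ending at $c$. At the end, $dy$, $dz$, $Q_y$ and $Q_z$ are all nonzero.

The form $da(\delta_i)$ is the pullback of $da_1$ by $s_u$, minus the constant form $\delta_i$ if the step is a logarithm. So (2) holds for a small piece $Z$ of the common zero set of the $t_i$. We take $Z$ to be a product with respect to the coordinates of the different subtrees.

Let $L_i$ be the span of the covectors $dt_i$ at all points of $Z$, and suppose that $e$ annihilates $L_i$. Then $Q_y\partial_ey+Q_z\partial_ez=0$ on $Z$. We can solve $t_i=0$ by a choice of the coordinates of $z$ that depends only on the number $y$. Hence $\partial_ey$ is locally a function of $y$. The identity $d(\partial_ey)\wedge dy=0$ continues to the base point, and Lemma 5.3 shows that $e$ annihilates $M_w$ for every internal $w\le w_i$. Thus $L_i$ contains all these $M_w$.

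Suppose that $L_i$ had dimension at most $k$ modulo $\Lambda\otimes\mathbb C$. Then at most $k$ of these $M_w$ would span all of them modulo $\Lambda\otimes\mathbb C$. Adding the corresponding $N_w$ to $\Lambda$ and applying (5.1) would give $[S_{w_i}:\Lambda]\le kn$.

Under the hypothesis of (3), each $L_i$ therefore has dimension at least $k+1$ modulo $\Lambda\otimes\mathbb C$. Since $Z$ is a product, we can choose its coordinates one factor at a time to make the $dt_i$ independent modulo this space. By analyticity, they are then independent on a dense open subset of $Z$. ∎

### 5.3 Passing to a shorter interval

The *rank modulo $\Lambda$* of a tuple of holomorphic functions at a point is the dimension of the span of their differentials modulo $\Lambda\otimes\mathbb C$. Equivalently, it is the rank of the tuple along the fibres of $\theta|_\Lambda$. On a connected manifold it attains its maximum, the *generic rank*, on a dense open set.

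For $I=(\rho,\sigma]$, let $m(I,l)\in\{0,\dots,k\}$ be the generic rank of $r_\sigma$ modulo $\Lambda(I,l)$. Informally, it counts the independent quantities that have been carried through $I$ in the registers.

**Proposition 5.5.** *Suppose that $S_u\subseteq\Lambda(I,l)$ and that $h=\operatorname{ht}u-k-2$ satisfies $h\ge l+\kappa+1$. Then:*

1. *some $w\le u$ of height $h$ has $[S_w:\Lambda(I,1)]\le\kappa$;*
2. *there are a subinterval $J$ of $I$ and a node $w\le u$ of height $h$ such that*
$$m(J,l)>m(I,l),\qquad [S_w:\Lambda(J,l)]\le\kappa+2.$$

*Proof.* Choose $u_0,\dots,u_k$ among the $2^k$ descendants of $u$ at height $h+2$, and apply Lemma 5.4. Write $I=(\rho,\sigma]$, $\Lambda=\Lambda(I,l)$ and $m=m(I,l)$.

For (1), write $\delta_i=\alpha_i+\vartheta_i$, where $\alpha_i$ is a combination of classes of steps in $I$ and $\vartheta_i\in\Theta_l$. By (4.1), the functions $a(\alpha_i)$ depend only on $r_\rho$ and $\theta|_{\Lambda(I,1)}$. Hence the $k+1$ forms $da(\delta_i)-da(\vartheta_i)$ are dependent modulo $\Lambda(I,1)$, and this persists on $T$. Multiplying them by $t_i^\nu$ and evaluating on $Z$ shows that the $dt_i$ are dependent there modulo $\Lambda(I,1)$. Lemma 5.4(3) gives (1).

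We prove (2) in five steps.

**Step 1: windows.** By (4.1), the generic rank of $r_\tau$ modulo $\Lambda$ does not increase as $\tau$ runs from $\rho$ to $\sigma$. It follows that $m(J,l)\ge m$ for every subinterval $J$ of $I$. Likewise, $m((\rho,\tau],l)$ does not increase with $\tau$.

Let $\tau_1\ge\rho$ be least with $m((\rho,\tau_1],l)=m$. For $\tau_1\le\tau\le\sigma$, the generic rank of $r_\tau$ modulo $\Lambda$ is then exactly $m$. For $\tau_1\le\tau<\sigma$, let $\rho_\tau\in[\rho,\tau]$ be greatest with $m((\rho_\tau,\tau],l)=m$. We call the spaces
$$\Lambda_*=\Lambda((\rho,\tau_1],l),\qquad \Lambda_\tau=\Lambda((\rho_\tau,\tau+1],l)$$
*windows*. All of them lie in $\Lambda$.

Suppose some window $\Lambda'$ has $[S_{w_i}:\Lambda']\le\kappa$ for some $i$. Since $[S_{w_i}:\Theta_l]\ge h-l+1\ge\kappa+2$, its interval has at least two steps. Take $J=(\rho,\tau_1-1]$ or $J=(\rho_\tau+1,\tau]$, respectively. The choice of $\tau_1$ or $\rho_\tau$ gives $m(J,l)>m$. At most two steps were removed, so (2) holds.

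Otherwise, Lemma 5.4(3) shows that
$$\text{the } dt_i \text{ are independent modulo every window on a dense open subset of } Z.\tag{5.3}$$
We derive a contradiction from this.

**Step 2: cutting and pasting.** Let
$$P=\{(\theta,\theta')\in V\times V:\ \theta|_{\Lambda_*}=\theta'|_{\Lambda_*}\}.$$
Near the origin of $P$, run steps $1,\dots,\tau_1$ with parameter $\theta'$ and steps $\tau_1+1,\dots,\sigma$ with parameter $\theta$. Call the resulting states $\hat r_\tau$. Ranks modulo a subspace of $\Gamma$ are taken on $P$ through the coordinate $\theta$.

Choose a generic $\theta_0$ near $0$. Near $\theta_0$, the map $(\theta|_{\Lambda_*},r_{\tau_1})$ is a submersion onto a manifold of dimension $\dim\Lambda_*+m$. Form the fibre product of this manifold with $\operatorname{Hom}(\Lambda,\mathbb C)$ over $\operatorname{Hom}(\Lambda_*,\mathbb C)$. It is a manifold of dimension $\dim\Lambda+m$. The map $(\theta|_\Lambda,r_{\tau_1})$ takes values in it and has that same rank, so it has a local section.

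On an open subset $P_0\subseteq P$ around $(\theta_0,\theta_0)$, we thus obtain a holomorphic map $\theta^*:P_0\to V$ with
$$\theta^*|_\Lambda=\theta|_\Lambda,\qquad r_{\tau_1}(\theta^*)=r_{\tau_1}(\theta').$$
By (4.1), $\hat r_\tau=r_\tau\circ\theta^*$ on $P_0$ for $\tau_1\le\tau\le\sigma$. The definition of $\rho_\tau$ now gives
$$\hat r_\tau\text{ has rank at most } m \text{ modulo }\Lambda_\tau\qquad(\tau_1\le\tau<\sigma).\tag{5.4}$$

Write $\delta_i=\alpha_i+\varepsilon_i+\vartheta_i$. Here $\alpha_i$ and $\varepsilon_i$ are fixed combinations of classes of steps in $(\rho,\tau_1]$ and $(\tau_1,\sigma]$, respectively, and $\vartheta_i\in\Theta_l$. Let $\hat a(\varepsilon_i)$ be the corresponding combination of values of the pasted run, and put
$$A_i=a(\delta_i)(\theta)-a(\vartheta_i)(\theta)-\hat a(\varepsilon_i).$$
The first two terms depend only on $\theta|_\Lambda$, because $S_u+\Theta_l\subseteq\Lambda$. On $P_0$ we therefore have $A_i=a(\alpha_i)\circ\theta^*$ up to a constant. This is a function of $r_\rho\circ\theta^*$ and $\theta|_{\Lambda_*}$, so
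$$(A_0,\dots,A_k)\text{ has rank at most } k\text{ modulo }\Lambda_*.\tag{5.5}$$
Both (5.4) and (5.5) persist under analytic continuation.

**Step 3: continuing the first part of the run.** Put
$$X_0=\{(\xi,\theta')\in T\times V:\ (\theta(\xi),\theta')\in P\}.$$
Inductively, let $X_\tau$ be the universal cover of the complement of $\{g_\tau(\hat r_{\tau-1})=0\}$ in $X_{\tau-1}$. The removed set misses the base point, so each $X_\tau$ is connected. The states $\hat r_0,\dots,\hat r_\tau$ are holomorphic on $X_\tau$. Let $Z_\tau\subseteq X_\tau$ be the preimage of $Z$.

For $\tau_1\le\tau\le\sigma$, restriction to $\theta=\theta'$ shows that $\hat r_\tau$ has generic rank at least $m$ modulo $\Lambda$. We claim that
$$Z_\tau\text{ contains a point where }\hat r_\tau\text{ has rank at least } m\text{ modulo }\Lambda.\tag{$*_\tau$}$$

By (5.3) for $\Lambda_*$, the map $\theta':Z_0\to V$ is a submersion on a dense open set. For $\tau\le\tau_1$, the function $g_\tau(\hat r_{\tau-1})$ is locally a nonzero function of $\theta'$ alone. It cannot vanish on an open part of $Z_{\tau-1}$, so by induction $Z_{\tau_1}$ is nonempty.

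The rank of $\hat r_{\tau_1}$ modulo $\Lambda$ equals its rank, as a local function of $\theta'$, along the fibres of $\theta'|_{\Lambda_*}$. That this rank is at least $m$ is locally a dense open condition on $\theta'$. The same submersion therefore gives $(*_{\tau_1})$.

**Step 4: continuing the rest.** Assume $(*_\tau)$ with $\tau_1\le\tau<\sigma$. By (5.3), we may choose its witness $\xi$ so that the $dt_i$ are independent modulo $\Lambda_\tau$ there.

Since $\Lambda_\tau\subseteq\Lambda$, (5.4) shows that $\hat r_\tau$ has rank exactly $m$ modulo both spaces near $\xi$. Thus
$$\pi=(\theta|_{\Lambda_\tau},\hat r_\tau)$$
is locally a submersion onto a manifold $B$ of dimension $\dim\Lambda_\tau+m$. Moreover, $d\pi$ maps the tangent spaces to the fibres of $\theta|_\Lambda$ onto those of $B\to\operatorname{Hom}(\Lambda_\tau,\mathbb C)$.

The restriction of $\pi$ to $Z_\tau$ is also a submersion onto $B$. Indeed, the $t_i$ depend only on $\theta|_\Lambda$, so the fibres of $\theta|_\Lambda$ are tangent to $Z_\tau$ and supply the $m$ vertical directions. Independence of the $dt_i$ modulo $\Lambda_\tau$ supplies all the directions in $\operatorname{Hom}(\Lambda_\tau,\mathbb C)$.

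The function $g_{\tau+1}(\hat r_\tau)$ is the pullback of a nonzero function on $B$. We may therefore move $\xi$ slightly within $Z_\tau$ so that this function does not vanish there, and then lift $\xi$ to $Z_{\tau+1}$.

Since $\gamma_{\tau+1}\in\Lambda_\tau$, the state $\hat r_{\tau+1}$ factors locally through $\pi$. Its rank modulo $\Lambda$ is the rank of this factor along the fibres of $B\to\operatorname{Hom}(\Lambda_\tau,\mathbb C)$. That rank is at least $m$ on a dense open subset, which the image of $Z_{\tau+1}$ meets. This proves $(*_{\tau+1})$.

**Step 5: the contradiction.** We now know that $Z_\sigma$ is nonempty. The functions $a(\vartheta_i)$ and $\hat a(\varepsilon_i)$ are holomorphic near it. By Lemma 5.4(2), $t_i^\nu\,dA_i$ is holomorphic there, and is a nonzero multiple of $dt_i$ at each point of $Z_\sigma$. By (5.5), the $dt_i$ are dependent modulo $\Lambda_*$ throughout $Z_\sigma$. This contradicts (5.3). ∎

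### 5.4 The lower bound

Proposition 5.5 raises the rank, but it loses a bounded number of dimensions of the subtree. We can recover these by raising $l$, although doing so may lower the rank again. A second quantity limits how often this happens.

*Proof of Theorem 5.2.* Call $(I,u,l)$ a *configuration* if $1\le l\le\operatorname{ht}u$ and $S_u\subseteq\Lambda(I,l)$. Its *gap* is $\operatorname{ht}u-l$. Attach to it the pair $(q,m)$, where $m=m(I,l)$ and
$$q=\min\big\{[S_v\cap\Theta_l:\Lambda(I,1)]\ :\ v\le u,\ \operatorname{ht}v=l\big\}.$$
Put $C=3(\kappa+4)$. If the gap is at least $C$, then Proposition 5.5 applies, and its first part gives $q\le\kappa$.

We claim that a configuration with gap at least $Cg$, for an integer $g\ge1$, yields one with gap at least $g$ and a lexicographically larger pair $(q,m)$.

Take $J$ and $w$ from Proposition 5.5(2), with $w$ of height $h$. The spaces
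$$E_j=\Lambda(J,l)+(S_w\cap\Theta_j),\qquad l\le j\le h+1,$$
increase with $j$, by at most $\kappa+2$ dimensions in total. The indices $l+s(g+1)$, for $1\le s\le\kappa+4$, all lie in this range. Hence there is a $j\ge l+g+1$ with $j+g\le h$ and $E_j=E_{j+g+1}$. There are two cases.

*Case 1: some $v\le w$ of height $j-1$ has $S_v\subseteq\Lambda(J,l)$.* Then $(J,v,l)$ is a configuration with gap at least $g$. Its value of $m$ is larger. Its value of $q$ is no smaller, since both the interval and the subtree have shrunk.

*Case 2: there is no such node.* Choose $v\le w$ of height $j+g$. Then
$$S_v\subseteq E_{j+g+1}=E_j\subseteq\Lambda(J,j),$$
so $(J,v,j)$ is a configuration with gap $g$. Let $v'\le v$ have height $j$. Then $S_{v'}\cap\Theta_j$ contains $S_{v'0}$, which is not contained in $\Lambda(J,l)$. In contrast, $(S_{v'}\cap\Theta_l)+\Lambda(J,1)$ is contained in $\Lambda(J,l)$. Hence
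$$[S_{v'}\cap\Theta_j:\Lambda(J,1)]\ \ge\ 1+[S_{v'}\cap\Theta_l:\Lambda(J,1)]\ \ge\ 1+q.$$
So $q$ has increased, and the claim is proved.

By (5.2), $((0,N],\mathrm{root},1)$ is a configuration. Take
$$H>C^{(\kappa+1)(k+1)+1}.$$
The claim gives $(\kappa+1)(k+1)+1$ configurations, each with gap at least $C$, whose pairs $(q,m)$ are distinct. All these pairs lie in $\{0,\dots,\kappa\}\times\{0,\dots,k\}$, which is impossible. ∎

*Proof of Theorem 1.1(2).* Let $\varphi$ be a transcendental primitive, and take $\psi=\varphi\circ\chi$ from Lemma 4.2. Let $U(e,x)$ round $e$ to the nearest integer and decode it as an expression in $x$, rational constants, $+$, $\times$ and $\psi$. It then evaluates that expression by structural recursion. This is an SDPL⁺ term over $\Sigma$ which does not use $\mathsf{rd}$.

Suppose an SDPL term over some elementary signature extended $U$. By Lemma 2.3, there would be a single $k$ such that every tree of Lemma 5.1 is computed in width $k$ on some disc centred in its interval $\Delta$. This contradicts Theorem 5.2. ∎

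## 6 Consequences and potential extensions

The separation does not depend on predicates being partial. The following says that the term evaluation property of [15] fails once any transcendental elementary function is added to the real field.

**Corollary 6.1.** *Let $\varphi$ be elementary and transcendental. No while-program with finitely many real registers over an elementary signature evaluates all coded expressions in $x$, the field operations, $\varphi$ and a suitable fixed finite set of constants. This remains true if the program has total tests for $=$ and $<$.*

*Proof.* Take the constants to be $1$ and the coefficients of $\chi$, and fix the code of a tree. There are countably many execution paths, so one of them is followed by uncountably many $x\in\Delta$. This set contains one of its accumulation points. Near that point the straight-line program along the path is analytic, and it agrees with $y_{\mathrm{root}}$ by the identity theorem. Expanding its primitives as in Lemma 2.3 gives a width independent of the tree, contrary to Theorem 5.2. ∎

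Division cannot be dropped from the hypotheses of Theorem 1.1. The following example also shows why the proof needed poles, since algebraic independence of the nodes does not by itself force a large width.

**Example 6.2.** Over $+$, $\times$, $\exp$ and $<$, the two languages agree. Following Ben-Or and Cleve [3], we associate to each expression a sequence of invertible moves on three registers $(p,q,r)$. The sequence adds the value of the expression to a chosen register and restores the other two. Inputs, constants and sums are immediate.

For a product $st$, let $M$ add $qr$ to $p$, let $A$ add $s$ to $q$, and let $B$ add $t$ to $r$. The sequence
$$M,\ A,\ M^{-1},\ B,\ M,\ A^{-1},\ M^{-1},\ B^{-1}$$
adds $st$ to $p$.

For $e^t$, let $E$ multiply $q$ by $e^p$, and let $A$ add $t$ to $p$. The sequence $W=(E^{-1},A,E,A^{-1})$ multiplies $q$ by $e^t$. Running $W^{-1}$, adding $1$ to $q$, and running $W$ therefore adds $e^t$ to $q$.

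These sequences are computable from the expression, so they give an evaluator. The proof of Lemma 3.1 does not use division, and it applies unchanged.

Two questions remain open here. First, a tree of height $H$ can be computed in width $H+O(1)$, while our lower bound grows far more slowly; we do not know the true rate. Second, Lemma 4.1 uses the linear relations among exponentials and logarithms. Deciding whether non-elementary primitives, such as the error function or the dilogarithm, can help a loop to evaluate these trees would need a replacement for the linear map $\gamma\mapsto a(\gamma)$.
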